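\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic,hyperref}

\newtheorem{mythm}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycoro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Kalman Gradient Descent without Stepsize Decay:\\ Feedback Gains and an Exact Condition for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vuckovic (2018) showed that Kalman Gradient Descent satisfies $\liminf_t E\|\nabla f(x_t)\|^2=0$ when the stepsizes are square summable but not summable. We show that square summability can be removed by tuning the filter from its own current estimate. For an explicit matrix gain, one gradient sample per iteration, and noise with a bounded moment of any order above two, the gradient at the last iterate tends to zero almost surely and in mean square. This holds for every $L$-smooth objective that is bounded below and every non-increasing stepsize sequence with $\sum\alpha_t=\infty$ and $\lim\alpha_t<4/L$, including constant sequences. Both conditions are necessary, whatever the gain. At a constant stepsize, neither a predetermined matrix gain nor a scalar gain computed from past data can give this guarantee. For the original filter with square-summable stepsizes, we obtain the same last-iterate convergence under weaker assumptions than before.
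\end{abstract}

\tableofcontents

\section{Introduction}
Gradient noise prevents stochastic gradient descent (SGD) from settling, and the usual remedy is to send the stepsize to zero. Kalman Gradient Descent (KGD), introduced by Vuckovic \cite{vuckovic}, acts on the noise itself by passing the stochastic gradients through a Kalman filter. Its convergence theorem \cite[Theorem 2]{vuckovic} gives
\begin{equation}\label{eq:old}
\liminf_{t\to\infty}E\|\nabla f(x_t)\|^2=0
\end{equation}
for objectives with three bounded derivatives and non-increasing stepsizes with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. SGD converges under the same conditions, so this theorem shows no benefit from the filter. Later work on SGD and momentum has strengthened \eqref{eq:old} to last-iterate convergence and, under additional hypotheses, has relaxed square summability to $\sum\alpha_t^p<\infty$ with $p>2$ \cite{jin,liu,mertikopoulos,nguyen}. The stepsize still has to decay at a polynomial rate.

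We prove that a suitably tuned filter makes stepsize decay unnecessary. The KGD update is kept as it is, and only the two noise covariances of the filter are changed. Our results are:
\begin{itemize}
\item Almost sure and mean-square convergence of $\nabla f(x_t)$ to zero whenever $\sum\alpha_t=\infty$ and $\lim\alpha_t<4/L$, for an explicit gain that costs $O(n)$ operations per step;
\item The same conclusion for square-summable stepsizes and all uniformly contracting predetermined matrix gains, which contains \eqref{eq:old};
\item A proof that no gain allows either of the conditions $\sum\alpha_t=\infty$ and $\lim\alpha_t<4/L$ to be relaxed;
\item A proof that, when the stepsize does not vanish, a gain chosen before the current sample must both depend on the data and be non-scalar.
\end{itemize}

Section~\ref{sec:setup} recalls KGD and defines the new gain. Section~\ref{sec:analysis} analyses first the filter and then the optimizer. Section~\ref{sec:ext} gives the converse results, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app}.

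\section{Problem Setup}\label{sec:setup}
We seek stationary points of a differentiable function $f:\R^n\to\R$. At time $t$ we observe $g(x_t;\xi_t)$, where the $\xi_t$ are i.i.d.\ and $E_\xi[g(x;\xi)]=\nabla f(x)$. Let $\calF_t=\sigma(\xi_0,\dots,\xi_{t-1})$ and $E_t=E[\,\cdot\,|\calF_t]$. We write
\[
h_t=\nabla f(x_t),\qquad \zeta_t=g(x_t;\xi_t)-h_t,\qquad\text{so that } E_t\zeta_t=0 .
\]
Norms are Euclidean or operator norms, and $A\le B$ means that $B-A$ is positive semidefinite.

\subsection{Kalman Filtering}
KGD models the gradient as a random walk with increment covariance $Q_t$, observed with error covariance $R_t$. The gradient block of the filter in \cite{vuckovic} evolves on its own. Its predicted covariance $P_t$ and gain $K_t$ (written $\widetilde K_t$ there) satisfy
\begin{equation}\label{eq:riccati}
K_t=P_t(P_t+R_t)^{-1},\qquad P_{t+1}=(I-K_t)P_t+Q_{t+1}.
\end{equation}
From a deterministic initial state $(x_0,v_0)$, the \textbf{KGD dynamics} are
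\begin{equation}\label{eq:kgd}
v_{t+1}=(I-K_t)v_t+K_t\,g(x_t;\xi_t),\qquad x_{t+1}=x_t-\alpha_tv_{t+1}.
\end{equation}
We denote the innovation and its conditional mean by
\[
\eta_t=g(x_t;\xi_t)-v_t=m_t+\zeta_t,\qquad m_t=h_t-v_t,
\]
so that $v_{t+1}=v_t+K_t\eta_t$. The original choice is $Q_t=\sigma_QI$ and $R_t=\sigma_RI$. Then $K_t$ is deterministic and symmetric, and $P_t\ge\sigma_QI$ gives
\begin{equation}\label{eq:contract}
\|I-K_t\|\le1-\kappa
\end{equation}
with $\kappa=\sigma_Q/(\sigma_Q+\sigma_R)$.

\subsection{The Feedback Gain}
Fix a noise scale $\sigma>0$, an exponent $\nu\in(0,\frac14]$ and a constant $c\in(0,1)$. For non-increasing positive stepsizes, put
\[
\veps_t=\frac{\alpha_0}{\alpha_0+\dots+\alpha_t},\qquad c_t=\frac{c\,\alpha_t}{\alpha_0},\qquad
\bar s_t(u)=\min\{1,\max\{\veps_t,u\}\},\qquad s_t=\bar s_t(\|v_t\|/\sigma).
\]
Let $\Pi_t$ be the orthogonal projection onto the span of $v_t$, with $\Pi_t=0$ if $v_t=0$. The \textbf{feedback gain} is
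\begin{equation}\label{eq:gain}
K_t=a_t\Pi_t+b_t(I-\Pi_t),\qquad a_t=c_t\,s_t^{2-2\nu},\qquad b_t=\tfrac14c_t\,s_t^{2-\nu}.
\end{equation}
The filter thus trusts a new sample less when its current estimate is small, and less across that estimate than along it. The gain is $\calF_t$-measurable and $0<K_t\le cI$.

This is a Kalman gain. Take $P_0=I$ and the positive definite covariances $R_t=K_t^{-1}-I$ and $Q_{t+1}=K_t$. By induction, \eqref{eq:riccati} gives $P_t=I$ and returns \eqref{eq:gain}.

\begin{algorithm}[ht]
\caption{Kalman Gradient Descent with Feedback Gain}\label{alg}
\begin{algorithmic}
\REQUIRE $x_0,\ v_0,\ g(\cdot\,;\cdot),\ \{\alpha_t\},\ \sigma,\ \nu,\ c,\ T$
\FOR{$t=0,\dots,T-1$}
\STATE Compute $a_t$ and $b_t$ from \eqref{eq:gain}.
\STATE $\eta_t\leftarrow g(x_t;\xi_t)-v_t$.
\STATE $v_{t+1}\leftarrow v_t+b_t\eta_t+(a_t-b_t)\Pi_t\eta_t$.
\STATE $x_{t+1}\leftarrow x_t-\alpha_tv_{t+1}$.
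\ENDFOR
\RETURN $x_T$
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}
We first bound the energy that the noise can feed into the filter. We then use this bound to prove convergence of \eqref{eq:kgd}.

\subsection{Filtering}
\begin{assump}\label{as:step}
The stepsizes are deterministic, positive and non-increasing, and $\sum\alpha_t=\infty$. We write $\alpha_\infty=\lim\alpha_t\ge0$.
\end{assump}

\begin{assump}\label{as:noise}
One of the following holds:
\begin{enumerate}[(i)]
\item $E_t\|\zeta_t\|^p\le\sigma^p$ for all $t$, where $p=(2-2\nu)/(1-2\nu)$;
\item $E_t\|\zeta_t\|^2\le\sigma^2$ for all $t$, and $\sum\alpha_t^{1+1/\nu}<\infty$.
\end{enumerate}
\end{assump}

As $\nu$ ranges over $(0,\frac14]$, $p$ ranges over $(2,3]$. Case (i) therefore covers a bounded moment of any order above two, and it asks nothing of the stepsizes. Case (ii) needs only bounded variance, and for small $\nu$ it covers $\alpha_t\propto(t+1)^{-\beta}$ with any given $\beta\in(0,1]$.

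Replacing $f,g,v_t,\alpha_t$ by $f/\sigma,g/\sigma,v_t/\sigma,\sigma\alpha_t$ leaves $x_t$ and $K_t$ unchanged. It also preserves the product of $\alpha_t$ with the Lipschitz constant of $\nabla f$. In analysing the feedback gain we may therefore take $\sigma=1$. Define
\[
\rho_t=\veps_t^{2-2\nu}\ \text{ in case (i)},\qquad \rho_t=\veps_t^{2-2\nu}+(\alpha_t/\alpha_0)^{1/\nu}\ \text{ in case (ii)}.
\]
By the Abel--Dini theorem, $\sum\alpha_t\veps_t^\beta$ is finite if and only if $\beta>1$. Hence
\begin{equation}\label{eq:sums}
\sum_t\alpha_t\veps_t=\infty,\qquad \sum_t\alpha_t\rho_t<\infty,\qquad\text{and also}\quad s_t^2\le\|v_t\|^2+\rho_t .
\end{equation}
We measure the state of the filter by the \textbf{kinetic energy}
\[
\Psi_t(v)=\int_0^{\|v\|}u\,\bar s_t(u)^{2\nu-2}\,du .
\]
It is chosen so that $K_t\nabla\Psi_t(v_t)=c_tv_t$. Define the second-order remainder $\calR_t$ by
\begin{equation}\label{eq:rem}
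\Psi_t(v_{t+1})-\Psi_t(v_t)=c_t\big(v_t^T\eta_t+\calR_t\big),
\end{equation}
and let $\calR_t^+=\max\{\calR_t,0\}$.

\begin{mythm}[Filter Energy]\label{thm:filter}
Suppose that Assumptions~\ref{as:step} and~\ref{as:noise} hold with $\sigma=1$ and that $K_t$ is the feedback gain. For every $\delta\in(0,1)$,
\[
E_t\calR_t^+\le\frac{m_t^TK_tm_t}{2(1-\delta)^2}+\frac{2c}{\delta^3}\big(\|v_t\|^2+\rho_t\big).
\]
\end{mythm}
\begin{proof}See Appendix~\ref{app:filter}.\end{proof}

The reason is geometric. For $\veps_t\le\|v\|\le1$, the energy is $\|v\|^{2\nu}/(2\nu)$ up to an additive constant, so it is \emph{concave} along rays. Noise along $v_t$ then adds energy only through rare large jumps. Noise across $v_t$ contributes an amount of order $b_t^2/a_t=c_ts_t^2/16$ to $\calR_t$, which the term $-\|v_t\|^2$ in $v_t^T\eta_t$ absorbs.

\subsection{Optimization}
\begin{assump}\label{as:f}
The gradient $\nabla f$ is $L$-Lipschitz and $f_*=\inf f>-\infty$.
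\end{assump}

\begin{mythm}[Convergence of KGD]\label{thm:main}
Suppose that Assumptions~\ref{as:step} and~\ref{as:f} hold, together with one of the following:
\begin{enumerate}[(a)]
\item \emph{(Feedback gain)} $\alpha_\infty<4/L$, Assumption~\ref{as:noise} holds, and $K_t$ is given by \eqref{eq:gain} with $c\le c_0$. Here $c_0>0$ depends only on $L\alpha_\infty$ and is specified in \eqref{eq:c0}.
\item \emph{(Predetermined gain)} $\sum\alpha_t^2<\infty$, $E\|g(x_t;\xi_t)\|^2\le M(1+E\|\nabla f(x_t)\|^2)$ for some $M$, and the $K_t$ are deterministic matrices satisfying \eqref{eq:contract} for some $\kappa\in(0,1]$.
\end{enumerate}
Then, from every initial state, the dynamics \eqref{eq:kgd} satisfy
\begin{equation}\label{eq:main}
\lim_{T\to\infty}E\Big[\sup_{t\ge T}\|\nabla f(x_t)\|^2\Big]=0 .
\end{equation}
In particular, $\nabla f(x_t)\to0$ almost surely and in mean square. In case (a), almost surely, $f(x_t)$ also converges and the filtering error $v_{t+1}-\nabla f(x_t)$ tends to zero.
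\end{mythm}
\begin{proof}See Appendix~\ref{app:opt}.\end{proof}

Part (a) is our main result. It assumes no convexity, no coercivity, and no bound on the gradients or the iterates. The noise need not vanish at stationary points. The admissible constant stepsizes extend to twice the limit $2/L$ of noiseless gradient descent.

Part (b) applies to the unmodified algorithm and implies \cite[Theorem 2]{vuckovic}, whose proof also assumes that $f$ has a minimum. It replaces \eqref{eq:old} by \eqref{eq:main}, dispenses with the bounds on the first and third derivatives, and allows gains that neither commute nor converge.

The difficulty in (a) is that a gain small enough to suppress the noise might freeze $v_t$ near zero at a non-stationary point, or let $x_t$ coast along a level set of $f$. Lemma~\ref{lem:cross} excludes both. It uses the fact that $b_t/(\alpha_ts_t^2)$ is large when $s_t$ is small, so that $v_t$ turns faster than the gradient changes.

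\subsection{Scalability}
The feedback gain is a rank-one perturbation of a multiple of the identity, with $\Pi_t\eta_t=v_t(v_t^T\eta_t)/\|v_t\|^2$ for $v_t\neq0$. An iteration of Algorithm~\ref{alg} therefore takes $O(n)$ time and memory beyond its single gradient sample. The constant $c_0$ does not depend on $n$.

\section{Extensions: Converse Results}\label{sec:ext}
We now show that the stepsize conditions of Theorem~\ref{thm:main}(a) are exact, and that two simpler classes of gains cannot replace \eqref{eq:gain}.

\subsection{The Stepsize Conditions}
\begin{mythm}[Sharpness]\label{thm:sharp}
Let $\{\alpha_t\}$ be positive and non-increasing, with $\sum\alpha_t<\infty$ or $\alpha_\infty\ge4/L$. There is a function $f:\R\to\R$ satisfying Assumption~\ref{as:f} such that, with exact gradients, $x_0=0$ and $v_0=f'(0)$, every sequence of gains gives $f'(x_t)=-1$ for all $t$.
\end{mythm}
\begin{proof}See Appendix~\ref{app:misc}.\end{proof}

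\begin{mycoro}
Fix $L,\sigma>0$, $p>2$ and a positive non-increasing sequence $\{\alpha_t\}$. The following are equivalent:
\begin{enumerate}[(a)]
\item Some rule for choosing the gains in \eqref{eq:kgd} gives $\nabla f(x_t)\to0$ almost surely, for every dimension, initial state, objective satisfying Assumption~\ref{as:f}, and noise with $E_t\|\zeta_t\|^p\le\sigma^p$;
\item $\sum\alpha_t=\infty$ and $\lim\alpha_t<4/L$.
\end{enumerate}
\end{mycoro}
\begin{proof}By Jensen's inequality we may assume $p\le3$. Apply Theorems~\ref{thm:main}(a) and~\ref{thm:sharp}.\end{proof}

\subsection{Predetermined and Scalar Gains}
\begin{mythm}[Necessity of Matrix Feedback]\label{thm:nec}
Let $f(x)=\frac12\|x\|^2$ and $g(x;\xi)=x+\xi$ with $\xi\sim\mathcal N(0,I)$. Suppose that Assumption~\ref{as:step} holds with $\alpha_\infty>0$.
\begin{enumerate}[(a)]
\item For every deterministic sequence of symmetric gains $0\le K_t\le I$, there is an initial state from which $x_t$ does not converge to $0$ in probability.
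\item Let $n\ge5$ and let $x_0,v_0$ be linearly independent. If $K_t=k_tI$, where $k_t\in[0,1]$ is $\calF_t$-measurable, then $P(x_t\to0)=0$. This remains true if $\calF_t$ is enlarged by randomness independent of the samples.
\end{enumerate}
\end{mythm}
\begin{proof}See Appendix~\ref{app:misc}.\end{proof}

Part (a) includes SGD, the original KGD filter, and every fixed schedule of averaging weights. Part (b) includes every scalar averaging weight computed from past data. On the same problem, Algorithm~\ref{alg} converges from every initial state whenever $\alpha_\infty<4$.

\section{Related Work}\label{sec:related}
The dynamics \eqref{eq:kgd} are due to Vuckovic \cite{vuckovic}. They were later derived from a variational principle in \cite{casgrain}, and a scalar version appears in \cite{yang}. Tuning the covariances of a Kalman filter from data is classical \cite{mehra}. The idea of lengthening the memory of a gradient average when the average is small relative to the noise is used as a heuristic in \cite{schaul}.

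For square-summable stepsizes, almost sure convergence of the gradient along SGD is proved in \cite{bertsekas}. Momentum methods are treated in \cite{gadat,gitman,liu,sebbouh}. Vidyasagar \cite{vidyasagar} allows time-varying scalar momentum and more general noise than ours, and obtains $\liminf\|\nabla f(x_t)\|=0$ for general smooth objectives. Theorem~\ref{thm:main}(b) belongs to this line of work. Its proof is a matrix version of the change of variables used there.

The closest results to Theorem~\ref{thm:main}(a) that we know are those that relax square summability. Mertikopoulos et al.\ \cite{mertikopoulos} and Jin et al.\ \cite{jin} allow $\sum\alpha_t^p<\infty$ with $p>2$ for SGD, under higher moment bounds and conditions on $f$ at infinity. A later version of \cite{jin} covers heavy-ball and Nesterov methods with fixed momentum. Nguyen et al.\ \cite{nguyen} prove convergence of stochastic approximation under a drift condition, $p$ noise moments and $\sum\alpha_t^p<\infty$. They also show that the unfiltered recursion can fail for $\alpha_t\asymp t^{-\beta}$ with $\beta\le1/p$. With the feedback gain, bounded variance suffices for every $\beta\in(0,1]$, and any higher moment suffices for $\beta=0$. On the other hand, \cite{jin,nguyen} allow the noise to grow with the state, which Assumption~\ref{as:noise} does not. A prescribed decay can also be avoided by adapting the stepsize \cite{duchi} or by growing the batch \cite{friedlander}. Here both may stay fixed.

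Our proof builds on two known devices. The first is a Lyapunov function made of the objective, a kinetic energy, and a cross term between gradient and velocity, as in \cite{gadat}. The second is the use of non-quadratic kinetic energies, as in Hamiltonian descent \cite{maddison,williamson}. Those energies are convex, whereas our argument depends on radial concavity. Velocity-dependent friction is studied in \cite{karoni}. There the feedback acts on the damping, while in \eqref{eq:gain} it also scales the incoming noise.

\section{Conclusions}\label{sec:conclusion}
With a matrix gain that depends on its own estimate, the Kalman filter can take over the role of stepsize decay. KGD then converges at the last iterate for exactly those non-increasing stepsizes with $\sum\alpha_t=\infty$ and $\lim\alpha_t<4/L$. The result is asymptotic, and we claim no improvement in sample complexity or practical performance. The tuning uses a bound on the noise level and on $L\alpha_\infty$. We do not know whether bounded variance alone suffices at a constant stepsize.

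\appendix
\section{Proofs}\label{app}
In one-step calculations we often drop the index $t$ and write $v'=v_{t+1}$ and $h'=h_{t+1}$. We always keep the index on $c_t$ and $\lambda_t$. The letter $C$ denotes a finite constant that does not depend on time and may change from line to line.

\subsection{Filtering Proofs}\label{app:filter}
Recall that $\sigma=1$, so $E_t\|\zeta\|^2\le1$ in both cases of Assumption~\ref{as:noise}. From \eqref{eq:gain},
\begin{equation}\label{eq:basic}
Kv=av,\qquad K^2\le aK,\qquad b\le a/4,\qquad a\le c_ts\le c,\qquad b^2/a=c_ts^2/16 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
As a function of $\|w\|^2$, the energy $\Psi_t(w)$ has the non-increasing derivative $\frac12\bar s_t(\|w\|)^{2\nu-2}$. Hence, for all $w$ and $\tilde w$,
\begin{equation}\label{eq:concave}
\Psi_t(\tilde w)-\Psi_t(w)\le\tfrac12\bar s_t(\|w\|)^{2\nu-2}\big(\|\tilde w\|^2-\|w\|^2\big).
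\end{equation}
Take $w=v$ and $\tilde w=v+K\eta$. Since $Kv=av$, we obtain
\begin{equation}\label{eq:crude}
\calR^+\le\frac{\|K\eta\|^2}{2a}=\frac a2\|\Pi\eta\|^2+\frac{b^2}{2a}\|(I-\Pi)\eta\|^2,
\qquad\text{so}\qquad E_t\calR^+\le\frac12m^TKm+\frac a2 .
\end{equation}
In case (ii), Young's inequality gives
\[
a=c\,(\alpha_t/\alpha_0)\,s^{2-2\nu}\le c\big(s^2+(\alpha_t/\alpha_0)^{1/\nu}\big)\le c(\|v\|^2+\rho),
\]
and the claim follows. In case (i), we have $a\le4c\rho$ if $\|v\|<2\veps$, and $a\le4c\|v\|^2$ if $\|v\|>\frac12$. The claim again follows from \eqref{eq:crude}.

It remains to treat case (i) with $2\veps\le\|v\|\le\frac12$, where $s=\|v\|$. Put $\tau=s/(2a)$ and $w=v+a\Pi\eta$. Suppose first that $\|\Pi\eta\|\le\tau$. Then
\[
\|w\|=s+a\,v^T\eta/s\in[s/2,3s/2]\subset[\veps,1].
\]
On $[\veps,1]$ the radial derivative of $\Psi_t$ is $u^{2\nu-1}$, which is decreasing. Therefore
\[
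\Psi_t(w)-\Psi_t(v)\le s^{2\nu-1}\,a\,v^T\eta/s=c_tv^T\eta .
\]
The vector $v'-w=b(I-\Pi)\eta$ is orthogonal to $w$, so \eqref{eq:concave} and $\|w\|\ge s/2$ give
\[
\Psi_t(v')-\Psi_t(w)\le2s^{2\nu-2}b^2\|(I-\Pi)\eta\|^2=c_t\frac{2b^2}{a}\|(I-\Pi)\eta\|^2 .
\]
When $\|\Pi\eta\|>\tau$ we use \eqref{eq:crude} instead. In either event,
\begin{equation}\label{eq:split}
\calR^+\le\frac{2b^2}{a}\|(I-\Pi)\eta\|^2+\frac a2\|\Pi\eta\|^2\,1_{\{\|\Pi\eta\|>\tau\}} .
\end{equation}
By \eqref{eq:basic}, the first term has conditional mean at most $\frac b2\|(I-\Pi)m\|^2+cs^2/8$.

For the second term, either $\|\zeta\|\le\delta\|\Pi\eta\|$, in which case $\|\Pi\eta\|\le\|\Pi m\|/(1-\delta)$, or else $\|\Pi\eta\|<\|\zeta\|/\delta$. Thus
\[
\|\Pi\eta\|^2\,1_{\{\|\Pi\eta\|>\tau\}}\le\frac{\|\Pi m\|^2}{(1-\delta)^2}+\tau^{2-p}\delta^{-p}\|\zeta\|^p .
\]
The exponent $p\in(2,3]$ satisfies $(2-2\nu)(p-1)=p$, so
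\[
a\tau^{2-p}=2^{p-2}a^{p-1}s^{2-p}=2^{p-2}c_t^{p-1}s^2\le2cs^2 .
\]
The second term of \eqref{eq:split} therefore has conditional mean at most $a\|\Pi m\|^2/(2(1-\delta)^2)+\delta^{-3}cs^2$. Add the two bounds, and use $m^TKm=a\|\Pi m\|^2+b\|(I-\Pi)m\|^2$ and $s^2\le\|v\|^2+\rho$.
\end{proof}

We also need to know how the energy changes when the floor $\veps_t$ is lowered.

\begin{mylemma}\label{lem:floor}
For every $v$, $\Psi_{t+1}(v)-\Psi_t(v)\le(\veps_t^{2\nu}-\veps_{t+1}^{2\nu})/(2\nu)$. If $\|v\|\le1$, then $\Psi_t(v)\le\|v\|^{2\nu}/(2\nu)$.
\end{mylemma}
\begin{proof}
The difference of the two integrands is non-negative and vanishes for $u\ge1$. The first claim thus follows from $\int_0^1u\,\bar s_t(u)^{2\nu-2}du=\frac1{2\nu}-(\frac1{2\nu}-\frac12)\veps_t^{2\nu}$. The second follows from $\bar s_t(u)\ge u$ on $[0,1]$.
\end{proof}

\subsection{Stochastic Optimization Proofs}\label{app:opt}
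We use the following case of the Robbins--Siegmund theorem \cite{rs}. If $Z_t,B_t\ge0$ are adapted, $E_tZ_{t+1}\le Z_t+B_t$, and $\sum B_t<\infty$ almost surely, then $Z_t$ has a finite limit almost surely. Assumption~\ref{as:f} gives the standard inequalities
\begin{equation}\label{eq:smooth}
|f(y)-f(x)-\nabla f(x)^T(y-x)|\le\tfrac L2\|y-x\|^2,\qquad \|\nabla f(x)\|^2\le2L(f(x)-f_*).
\end{equation}
In both parts of Theorem~\ref{thm:main} the gains are bounded. By induction $x_t$, $v_t$ and $h_t$ are square integrable, so all one-step expectations below are finite.

\subsubsection*{The feedback gain}
Assume the hypotheses of Theorem~\ref{thm:main}(a), with $\sigma=1$. Since $L\alpha_\infty<4$, we can choose $\lambda\in[0,\frac12)$ and then $\delta\in(0,1)$ such that
\[
\ell:=\tfrac12L\alpha_\infty\big(\lambda^2+(1-\lambda)^2\big)<1,\qquad \omega:=\frac1{2(1-\delta)^2}<1-\lambda .
\]
Define $\gamma$ and $c_0\in(0,1)$ by
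\begin{equation}\label{eq:c0}
\gamma=\tfrac13\min\{1-\ell,\ 1-\lambda-\omega\},\qquad 2\delta^{-3}c_0+11\sqrt{c_0}=\gamma .
\end{equation}
Let $D_t=\|v_t\|^2+m_t^TK_tm_t$. By \eqref{eq:sums} and \eqref{eq:basic},
\begin{equation}\label{eq:vnext}
E_t\|v_{t+1}\|^2\le\|v+Km\|^2+a^2\le C(D_t+\rho_t).
\end{equation}
Our Lyapunov function evaluates $f$ at a point shifted back along the last step:
\[
y_t=x_t+\lambda\alpha_\infty v_t,\qquad W_t=f(y_t)-f_*+\frac{\alpha_0}{c}\Psi_t(v_t)\ge0 .
\]
The shift is what extends the range of stepsizes from $2/L$ to $4/L$.

\begin{mylemma}[Dissipation]\label{lem:energy}
We have $\sum_t\alpha_tE D_t<\infty$ and $E\sup_t\|h_t\|^2<\infty$. Moreover, $W_t$ converges almost surely.
\end{mylemma}
\begin{proof}
Put $\lambda_t=\lambda\alpha_\infty/\alpha_t\le\lambda$ and $\ell_t=\frac12L\alpha_t(\lambda_t^2+(1-\lambda_t)^2)$. Then $\ell_t\to\ell$, whether or not $\alpha_\infty=0$. Choose $t_0$ such that $\ell_t\le\ell+\gamma$ and $L\alpha_t\le4$ for $t\ge t_0$, and consider such $t$. We have
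\[
y_t-x_t=\alpha_t\lambda_tv,\qquad y_{t+1}-x_t=-\alpha_t(1-\lambda_t)v',\qquad y_{t+1}-y_t=-\alpha_t\big(v+(1-\lambda_t)K\eta\big).
\]
Let $V_t=\big|\|v'\|^2-\|v\|^2\big|$. Expanding both $f(y_{t+1})$ and $f(y_t)$ about $x_t$ by \eqref{eq:smooth} gives
\[
f(y_{t+1})-f(y_t)\le\alpha_t\big[-h^Tv-(1-\lambda_t)h^TK\eta+\ell_t\|v\|^2+2V_t\big].
\]
By \eqref{eq:rem} and Lemma~\ref{lem:floor},
\[
\frac{\alpha_0}c\big(\Psi_{t+1}(v')-\Psi_t(v)\big)\le\alpha_t\big[h^Tv-\|v\|^2+v^T\zeta+\calR^+\big]+d_t,
\]
where $d_t\ge0$ is deterministic and summable. Add these inequalities and use $h^TKm=m^TKm+v^TKm$. The result is the pathwise bound
\begin{equation}\label{eq:path}
W_{t+1}-W_t\le\alpha_t\big[N_t^T\zeta-(1-\ell_t)\|v\|^2-(1-\lambda_t)m^TKm+Y_t\big]+d_t,
\end{equation}
where
\[
N_t=v-(1-\lambda_t)Kh,\qquad Y_t=\calR^++|v^TKm|+2V_t\ge0 .
\]
By Cauchy--Schwarz and $K\le cI$, we have $|v^TKm|\le\frac12\sqrt c\,D$. Together with \eqref{eq:sums} and \eqref{eq:basic}, this gives
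\[
E_tV_t\le2|v^TKm|+2a\|v\|+\|Km\|^2+a^2\le5\sqrt c\,(D+\rho).
\]
Theorem~\ref{thm:filter} and \eqref{eq:c0} now give $E_tY_t\le\omega\,m^TKm+\gamma(D+\rho)$. The vector $N_t$ is $\calF_t$-measurable, and both $1-\ell_t$ and $1-\lambda_t-\omega$ are at least $2\gamma$. Hence
\[
E_tW_{t+1}\le W_t-\gamma\alpha_tD_t+\gamma\alpha_t\rho_t+d_t .
\]
The last two terms are summable. So $W_t$ converges almost surely, and taking expectations and summing gives $\sum\alpha_tED_t<\infty$.

It follows that $\sum_{t\ge t_0}\alpha_tEY_t<\infty$. Since $\|N_t\|^2\le CD_t$, the martingale $\sum\alpha_tN_t^T\zeta_t$ is bounded in $L^2$. Summing \eqref{eq:path}, discarding the negative terms and applying Doob's maximal inequality, we get $E\sup_tW_t<\infty$. Finally, by \eqref{eq:smooth},
\[
\|h_t\|^2\le2\|\nabla f(y_t)\|^2+2L^2\alpha_\infty^2\|v_t\|^2\le4LW_t+2L^2\alpha_0\sum_j\alpha_jD_j .\qedhere
\]
\end{proof}

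Because $K_t$ may be very small, Lemma~\ref{lem:energy} does not force the gradient to vanish. The next lemma supplies what is missing.

\begin{mylemma}[No Stalling or Coasting]\label{lem:cross}
Almost surely, for every $r>0$,
\[
\sum_{t:\ \|h_t\|\ge r}\alpha_t\big(\veps_t+\|v_{t+1}\|\big)<\infty .
\]
\end{mylemma}
\begin{proof}
Let $\chi:\R^n\to[0,1]$ be smooth, with compact support that does not contain $0$. Fix an integer $q\ge1/\nu$. Constants in this proof may depend on $\chi$. Define
\[
\phi(h)=\chi(h)^qh,\qquad \Phi_t(v)=\frac{v}{(\veps_t^2+\|v\|^2)^{(1-\nu)/2}},\qquad G_t=\phi(h_t)^T\Phi_t(v_t).
\]
We collect bounds on $\Phi_t$, then estimate the drift of $G_t$, and then sum.

\emph{Step 1.} Let $S=(\veps_t^2+\|v\|^2)^{1/2}$. We have $\|\Phi_t(v)\|\le\|v\|^\nu$, and the Jacobian of $\Phi_t$ at $v$ is
\[
\Phi_t'(v)=S^{\nu-1}\big(I-(1-\nu)vv^T/S^2\big).
\]
Its eigenvalues lie in $[\nu S^{\nu-1},S^{\nu-1}]$. At $v=v_t$ it commutes with $K$, so
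\begin{equation}\label{eq:jac}
\nu S^{\nu-1}b\,I\le\Phi_t'(v)K\le S^{\nu-1}a\,I .
\end{equation}
Next, for every $\Delta\in\R^n$,
\begin{equation}\label{eq:taylor}
\|\Phi_t(v+\Delta)-\Phi_t(v)-\Phi_t'(v)\Delta\|\le CS^{\nu-2}\|\Delta\|^2 .
\end{equation}
Indeed, as a function of $(\veps,v)$, the map $\Phi$ is smooth away from the origin and homogeneous of degree $\nu$. If $\|\Delta\|\le S/2$, its second derivative is thus at most $CS^{\nu-2}$ on the segment from $v$ to $v+\Delta$. If $\|\Delta\|>S/2$, the left side is at most $(3\|\Delta\|)^\nu+S^\nu+S^{\nu-1}\|\Delta\|\le CS^{\nu-2}\|\Delta\|^2$.

Lastly, $\|\partial_\veps\Phi\|\le\veps^{\nu-1}$, so $\sup_v\|\Phi_{t+1}(v)-\Phi_t(v)\|\le(\veps_t^\nu-\veps_{t+1}^\nu)/\nu$.

\emph{Step 2.} By the last bound, $G_{t+1}-G_t\ge X_1+X_2-C(\veps_t^\nu-\veps_{t+1}^\nu)$, where
\[
X_1=\phi(h)^T\big(\Phi_t(v')-\Phi_t(v)\big),\qquad X_2=\big(\phi(h')-\phi(h)\big)^T\Phi_t(v').
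\]
Write $\chi=\chi(h_t)$. The Jacobian of $\phi$ at $h$ has norm at most $C\chi^{q-1}$, and $\phi$ has bounded first and second derivatives. Hence
\[
\|\phi(h')-\phi(h)\|\le C\chi^{q-1}\|h'-h\|+C\min\{\|h'-h\|,\|h'-h\|^2\}.
\]
Since $\|h'-h\|\le L\alpha_t\|v'\|$ and $\min\{u^{1+\nu},u^{2+\nu}\}\le u^2$, we obtain
\begin{equation}\label{eq:X2}
|X_2|\le C\alpha_t\big(\chi^{q-1}\|v'\|^{1+\nu}+\|v'\|^2\big).
\end{equation}
We claim that there is a constant $\gamma_1>0$ such that
\begin{equation}\label{eq:drift}
E_t[X_1+X_2]\ge\gamma_1\alpha_t\chi^qs-C\alpha_t(D+\rho).
\end{equation}
If $\chi=0$, then $X_1=0$ and the claim follows from \eqref{eq:vnext} and \eqref{eq:X2}. So assume $\chi>0$. Then $\|h\|$ lies between two positive constants, and $E_t\|\eta\|^2\le C(1+\|v\|^2)$.

Suppose that $\|v\|\le1$. Then $\|v\|\le s\le S\le\sqrt2\,s$. By \eqref{eq:jac} and \eqref{eq:taylor} with $\Delta=K\eta$, and because $E_t\eta=h-v$,
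\begin{align*}
E_tX_1&\ge\chi^q\big(\nu S^{\nu-1}b\|h\|^2-CS^{\nu-1}a\|v\|-CS^{\nu-2}a^2\big)\\
&\ge\alpha_t\chi^q\big(2\gamma_1s-Cs^{2-\nu}-Cs^{2-3\nu}\big)
\ \ge\ \alpha_t\chi^q\big(2\gamma_1s-Cs^{1+\nu}\big)
\end{align*}
for some $\gamma_1>0$. Here we used that $c_t/\alpha_t$ is constant, $s\le1$ and $\nu\le\frac14$. Also, $E_t\|v'\|^2\le2\|v\|^2+Ca^2\le Cs^2$. So \eqref{eq:X2} and Jensen's inequality give
\[
E_t|X_2|\le C\alpha_t\big(\chi^{q-1}s^{1+\nu}+s^2\big).
\]
By Young's inequality with exponents $q/(q-1)$ and $q$, and since $\nu q\ge1$,
\[
C\chi^{q-1}s^{1+\nu}\le s\big(\gamma_1\chi^q+C's^{\nu q}\big)\le\gamma_1\chi^qs+C's^2 .
\]
As $\chi^q\le\chi^{q-1}$ and $s^2\le D+\rho$, this proves \eqref{eq:drift} for $\|v\|\le1$.

Suppose that $\|v\|>1$. Then $S>1$ and $D>1$. The bounds \eqref{eq:jac} and \eqref{eq:taylor} give $E_t|X_1|\le C\alpha_t\|v\|^2$. The bounds \eqref{eq:vnext} and \eqref{eq:X2} give $E_t|X_2|\le C\alpha_t(D+\rho)$. Since $\chi^qs\le1<D$, \eqref{eq:drift} holds here too.

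\emph{Step 3.} Take expectations in \eqref{eq:drift} and sum. By Lemma~\ref{lem:energy} and \eqref{eq:sums},
\[
\gamma_1\sum_{t<T}\alpha_tE[\chi(h_t)^qs_t]\le EG_T+C\le C(1+E\|v_T\|^2).
\]
Since $\sum\alpha_tE\|v_t\|^2<\infty$ and $\sum\alpha_t=\infty$, the right side is bounded along a subsequence. The series on the left therefore converges.

When $\chi(h_t)>0$, the estimates of Step 2 give $E_t\|v'\|\le Cs$ if $\|v\|\le1$, and $E_t\|v'\|\le C\|v\|^2$ otherwise. Since also $\veps_t\le s_t$, we conclude that
\[
E\sum_t\alpha_t\chi(h_t)^q\big(\veps_t+\|v_{t+1}\|\big)<\infty .
\]
Apply this, for each integer $j\ge1$, to a function $\chi$ that equals $1$ on $\{1/j\le\|h\|\le j\}$. The lemma follows because $\sup_t\|h_t\|<\infty$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:vnext} and Lemma~\ref{lem:energy}, $\sum\alpha_t\|v_{t+1}\|^2<\infty$ almost surely, so $\alpha_t\|v_{t+1}\|\to0$. Fix a sample path on which this and Lemma~\ref{lem:cross} hold, and let $r>0$. As $\sum\alpha_t\veps_t=\infty$, we have $\|h_t\|<r$ infinitely often. For large $T$, let $j=j(T)$ be the last index $j\le T$ with $\|h_j\|<r$. Then $j(T)\to\infty$, and
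\[
\|h_T\|\le r+L\alpha_j\|v_{j+1}\|+L\sum_{t>j:\ \|h_t\|\ge r}\alpha_t\|v_{t+1}\|\longrightarrow r .
\]
Since $r$ is arbitrary, $h_t\to0$ almost surely. Dominated convergence and $E\sup_t\|h_t\|^2<\infty$ give \eqref{eq:main}.

Next, $V_t\le2a\|v\|\|\eta\|+a^2\|\eta\|^2$. Since $a\le c_ts$ and $s\le1$, this yields
\[
E_tV_t\le C\alpha_t(1+\|h_t\|)^2(s_t^2+\|v_t\|^2)\le C\alpha_t(1+\|h_t\|)^2(D_t+\rho_t),
\]
which is almost surely summable. The Robbins--Siegmund theorem, applied to $\sum_{j<t}V_j$, shows that $\sum V_t<\infty$. So $\|v_t\|$ converges, and its limit is zero because $\sum\alpha_t\|v_t\|^2<\infty$. Thus $v_{t+1}-h_t\to0$. Finally, $\Psi_t(v_t)\to0$ by Lemma~\ref{lem:floor}, and $f(y_t)-f(x_t)\to0$ by \eqref{eq:smooth}. Hence $f(x_t)\to f_*+\lim W_t$.
\end{proof}

\subsubsection*{Predetermined gains}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\pi_0=0$ and $\pi_{t+1}=(I-K_t)\pi_t+K_t\zeta_t$, so that $\pi_t$ is the filtered noise. The lag $e_t=v_{t+1}-\pi_{t+1}-h_t$ is $\calF_t$-measurable, since
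\[
e_0=(I-K_0)(v_0-h_0),\qquad e_{t+1}=(I-K_{t+1})(e_t+h_t-h_{t+1}).
\]
Define the deterministic matrices $A_t=\alpha_tI+\sum_{j>t}\alpha_j(I-K_j)\cdots(I-K_{t+1})$. They satisfy $\|A_t\|\le\alpha_t/\kappa$ and $A_t=\alpha_tI+A_{t+1}(I-K_{t+1})$. Consequently the $\calF_t$-measurable point $z_t=x_t-A_t(I-K_t)\pi_t$ obeys
\begin{equation}\label{eq:z}
z_{t+1}=z_t-\alpha_t(h_t+e_t)-A_tK_t\zeta_t .
\end{equation}

If non-negative numbers satisfy $w_{t+1}\le(1-\kappa)w_t+r_t$, then convexity gives $w_{t+1}^2\le(1-\kappa)w_t^2+r_t^2/\kappa$, and so
\[
\sum_{t\le T+1}w_t^2\le \frac{w_0^2}{\kappa}+\frac1{\kappa^2}\sum_{t\le T}r_t^2 .
\]
Set $\alpha_{-1}=\alpha_0$ and note that $\|K_t\|\le2$. Apply this bound with $(w_t,r_t)$ equal in turn to
\[
\big(\alpha_{t-1}\|v_t\|,\ 2\alpha_t\|g(x_t;\xi_t)\|\big),\qquad\big(\alpha_{t-1}\|\pi_t\|,\ 2\alpha_t\|\zeta_t\|\big),\qquad\big(\|e_t\|,\ L\alpha_t\|v_{t+1}\|\big).
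\]
With $B_T=1+\sum_{t\le T}\alpha_t^2E\|h_t\|^2$, the moment assumption and $\sum\alpha_t^2<\infty$ give
\begin{equation}\label{eq:errors}
\sum_{t\le T}E\big[\|e_t\|^2+\|x_t-z_t\|^2+\|A_tK_t\zeta_t\|^2\big]\le CB_T .
\end{equation}
Since $\nabla f$ is Lipschitz,
\[
\nabla f(z_t)^T(h_t+e_t)\ge\tfrac12\|h_t\|^2-C\big(\|e_t\|^2+\|x_t-z_t\|^2\big).
\]
Apply \eqref{eq:smooth} along \eqref{eq:z}, take expectations and sum. The term $\nabla f(z_t)^TA_tK_t\zeta_t$ has mean zero and $f\ge f_*$, so \eqref{eq:errors} yields $\sum_{t\le T}\alpha_tE\|h_t\|^2\le CB_T$. As $C\alpha_t\le\frac12$ for large $t$, it follows that $\sum\alpha_tE\|h_t\|^2<\infty$ and $\sup_TB_T<\infty$. By \eqref{eq:errors} and Doob's inequality, the variable
\[
\Gamma_T=\sum_{t\ge T}\big(\alpha_t\|h_t\|^2+\|e_t\|^2+\|x_t-z_t\|^2\big)+\sup_{t\ge T}\Big\|\sum_{j=T}^tA_jK_j\zeta_j\Big\|^2
\]
therefore satisfies $E\Gamma_T\to0$.

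Given $t\ge T$, choose $t'\ge t$ with $1\le\sum_{j=t}^{t'}\alpha_j\le1+\alpha_0$. Some $j\in[t,t']$ has $\|h_j\|^2\le\Gamma_T$. By \eqref{eq:z} and Cauchy--Schwarz, $\|z_j-z_t\|^2\le C\Gamma_T$, and hence $\|x_j-x_t\|^2\le C\Gamma_T$. Thus $\|h_t\|^2\le C\Gamma_T$ for all $t\ge T$, which proves \eqref{eq:main}.
\end{proof}

\subsection{Miscellaneous Proofs}\label{app:misc}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\tau_t=\sum_{j<t}\alpha_j$. It suffices to find an admissible $f$ with $f'(\tau_t)=-1$ for all $t$. By induction every innovation is then zero, $v_t=-1$ and $x_t=\tau_t$, whatever the gains.

If $\tau_\infty=\sum\alpha_t<\infty$, take $f'(x)=-1+L\max\{x-\tau_\infty,0\}$.

If $\alpha_\infty\ge4/L$, let $f'=-1$ on $(-\infty,0]$ and at each $\tau_t$. Let $f'=1$ at the midpoint of each interval $[\tau_t,\tau_{t+1}]$, and interpolate linearly. The slopes have absolute value $4/\alpha_t\le L$. The integral of $f'$ over each interval is zero, so $f\ge f(0)-\alpha_0$.
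\end{proof}

The proof of Theorem~\ref{thm:nec} shows that a certain volume in the $(x,v)$ variables cannot shrink to zero. It uses two elementary inequalities.

\begin{mylemma}\label{lem:elem}\hfill
\begin{enumerate}[(a)]
\item If $k\in[0,1]$ and $0<u\le\frac18$, then $\log\big((1-k)^2+k^2/u\big)\ge k-20u$.
\item If $Z$ is standard Gaussian in $\R^d$ with $d\ge4$, $y\in\R^d$, $k\ge0$ and $(y,k)\ne0$, then $E\|y+kZ\|^{-1}\le(\|y\|^2+k^2)^{-1/2}$.
\end{enumerate}
\end{mylemma}
\begin{proof}
(a) If $k\ge4u$, the left side is at least $2\log(1+k)\ge k$. If $k<4u\le\frac12$, it is at least $2\log(1-k)\ge-4k\ge k-20u$.

(b) We may assume $k>0$. Use $\|z\|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-u^2\|z\|^2/2}du$, take the Gaussian expectation, and substitute $r=u(1+k^2u^2)^{-1/2}$. This gives
\[
E\|y+kZ\|^{-1}=\sqrt{2/\pi}\int_0^{1/k}(1-k^2r^2)^{(d-3)/2}e^{-r^2\|y\|^2/2}\,dr .
\]
The claim follows from $(1-k^2r^2)^{(d-3)/2}\le e^{-k^2r^2/2}$.
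\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Since $v_{t+1}=(x_t-x_{t+1})/\alpha_t$ and $\alpha_\infty>0$, convergence of $x_t$ to zero implies convergence of $v_t$ to zero in the same sense. The dynamics also give
\begin{equation}\label{eq:virial}
\alpha_t\|v_{t+1}\|^2=x_t^Tv_t-x_{t+1}^Tv_{t+1}+x_t^TK_t(x_t-v_t+\xi_t).
\end{equation}

(a) Suppose that $x_t\to0$ in probability from every initial state. The state $(x_t,v_t)$ is a deterministic linear function of $(x_0,v_0)$ plus a centred Gaussian vector that does not depend on $(x_0,v_0)$. Starting from zero shows that the covariance of this vector tends to zero. It then follows that the linear map tends to zero as well.

Now draw $(x_0,v_0)$ from the standard Gaussian law, independently of the samples. The state is a centred Gaussian vector whose covariance $\Sigma_t$ tends to zero. Let $u_t=E\|v_t\|^2$, and let $\Lambda_t\le u_tI$ be the conditional covariance of $v_t$ given $x_t$. The map $(x_t,v_{t+1})\mapsto(x_{t+1},v_{t+1})$ has determinant one. So, if $\Sigma_t$ is nonsingular,
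\[
\frac{\det\Sigma_{t+1}}{\det\Sigma_t}=\frac{\det\big((I-K_t)\Lambda_t(I-K_t)+K_t^2\big)}{\det\Lambda_t}\ge\det\big((I-K_t)^2+K_t^2/u_t\big)>0 .
\]
To see the inequality when $K_t<I$, put $H=K_t(I-K_t)^{-1}$. The ratio equals $\det(I-K_t)^2\det(I+H\Lambda_t^{-1}H)$, and $\Lambda_t^{-1}\ge I/u_t$. The general case follows by continuity. Thus every $\Sigma_t$ is nonsingular. Since $u_t\to0$, Lemma~\ref{lem:elem}(a) gives
\[
\log\det\Sigma_T\ge-C+\sum_{t<T}\big(\tr K_t-20n\,u_t\big).
\]
On the other hand, $|E[x_t^TK_t(x_t-v_t)]|\le\|E[(x_t-v_t)x_t^T]\|\tr K_t$, and the first factor tends to zero. Taking expectations in \eqref{eq:virial}, summing, and using $\alpha_t\ge\alpha_\infty$, we get
\[
20n\sum_{t<T}u_t\le C+\sum_{t<T}\tr K_t .
\]
So $\det\Sigma_T$ is bounded away from zero, which contradicts $\Sigma_T\to0$.

(b) Let $J_t$ be the area of the parallelogram spanned by $x_t$ and $v_t$, so $J_0>0$. Suppose $J_t>0$, and let $\perp$ denote projection onto the orthogonal complement of $x_t$, which has dimension at least four. Since $x_{t+1}=x_t-\alpha_tv_{t+1}$,
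\[
J_t=\|x_t\|\,\|v_t^\perp\|,\qquad J_{t+1}=\|x_t\|\,\|(1-k_t)v_t^\perp+k_t\xi_t^\perp\| .
\]
Hence $J_{t+1}>0$ almost surely. Put $F_t=(1-k_t)^2+k_t^2/\|v_t\|^2$. Lemma~\ref{lem:elem}(b) and $\|v_t^\perp\|\le\|v_t\|$ give $E_tJ_{t+1}^{-1}\le J_t^{-1}F_t^{-1/2}$. Therefore both
\[
J_T^{-1}\prod_{t<T}F_t^{1/2}\qquad\text{and}\qquad\exp\sum_{t<T}\Big(k_tx_t^T\xi_t-\tfrac12k_t^2\|x_t\|^2\Big)
\]
are non-negative supermartingales, and so they are almost surely bounded.

Consider a path on which both are bounded and $x_t\to0$, and let $C$ depend on the path. The first bound and Lemma~\ref{lem:elem}(a) give
\[
2\log J_T\ge-C+\sum_{t<T}\big(k_t-20\|v_t\|^2\big).
\]
The second bound and \eqref{eq:virial} give
\[
\alpha_\infty\sum_{t<T}\|v_{t+1}\|^2\le C+\sum_{t<T}k_t\big(\tfrac32\|x_t\|^2+\|x_t\|\|v_t\|\big).
\]
The factor multiplying $k_t$ tends to zero, so $20\sum_{t<T}\|v_t\|^2\le C+\sum_{t<T}k_t$. Thus $J_T$ is bounded away from zero. This contradicts $J_T\le\|x_T\|\|v_T\|\to0$, and so $P(x_t\to0)=0$.
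\end{proof}

\end{document}
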